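# The Limits of Amortizing Subgraph Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

GraIL scores a candidate link by running a graph neural network on the subgraph between its endpoints, once per candidate. Later models share this work across candidates. We determine how much of the subgraph remains visible to them, assuming no entity identifiers or random features. Our characterizations concern graded knowledge graphs and the subgraph formed by the paths between the targets.

A score of this subgraph is computable both by a pass from the head and by a pass from the tail if and only if it is a function of the path-rule counts. Up to replication of the subgraph, a GraIL-type score is computable by a 2-FWL model, such as an Edge Transformer, exactly when it depends only on the pooled states of one forward and one backward pass.

We also measure the loss for the number $\nu$ of fact-disjoint groundings of a rule with three distinct relations. Queries with equal 2-FWL colors satisfy $\nu'\le\nu+\lfloor\nu^2/4\rfloor$, and equality is attained for every $\nu\ge2$. In contrast, GraIL with two-way messages, constant width and depth polynomial in the subgraph size recovers $\nu$ exactly.

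## 1. Introduction

Inductive relation prediction asks for missing facts in a knowledge graph (KG) whose entities were not seen in training. GraIL (Teru et al., 2020) extracts the *enclosing subgraph* of a candidate pair, labels both endpoints, and applies a graph neural network (GNN). Its main theorem says that this architecture can encode path rules such as

$$\texttt{works\_at}(X,Z_1)\wedge\texttt{partner\_of}(Z_1,Z_2)\wedge\texttt{employs}(Z_2,Y)\rightarrow\texttt{knows}(X,Y).\tag{1}$$

The price is one network evaluation per candidate. NBFNet (Zhu et al., 2021) labels only the head and scores all tails in a single pass. Edge Transformers (Bergen et al., 2021) score all pairs together. We call such models *amortized*. They too can evaluate path rules, so GraIL's theorem does not explain what its higher cost buys.

Suppose that Equation (1) has many groundings for `Ann` and `Bob`. If all of them use the fact that `Ann` works at `Acme`, one extraction error destroys the evidence. If they share no facts, the prediction is robust. The enclosing subgraph shows which case holds. An amortized model must recover this from a computation that also involves everything outside the subgraph.

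**Present work.** We ask which functions of the enclosing subgraph survive amortization. On graded KGs, where every triple leads from one level to the next, we obtain the following answers.

- The scores available to single-source models in both directions are exactly the functions of the path-rule counts (Theorem 1). The class of rules in GraIL's theorem is thus the boundary of this kind of amortization.
- Up to replication, the GraIL-type scores available to 2-FWL models are exactly the functions of a forward–backward profile (Theorem 2).
- For rules with three distinct relations, 2-FWL models know the number of fact-disjoint groundings only up to squaring, and we find the exact bound (Theorem 3). GraIL can compute this number at polynomial depth (Theorem 4).

The lower bounds hold at every depth, width and numerical precision. They concern classes of models, and are not running-time bounds for arbitrary algorithms.

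## 2. Related Work

**Expressivity of link predictors.** Huang et al. (2023) characterize single-source models by a relational Weisfeiler–Leman (WL) test, and Qiu et al. (2024) study the rules these models express. Zhang et al. (2021), Hu et al. (2022) and Lachi et al. (2025) compare link predictors through the pairs they distinguish. It is known that labeling two nodes can reveal structure missed by the two-dimensional folklore test (2-FWL), for example 4-cliques. We claim no novelty for the existence of a separation. Our contribution is to identify all the subgraph information that is retained, and to give an exact bound on the resulting error.

**Connectivity and linear programs.** Kiefer and Neuen (2019) show that 2-FWL detects two-vertex separators of an undirected graph. Theorem 3 concerns the different problem of packing short directed paths between a query pair. Bock and Rautenbach (2018) describe the matching numbers compatible with a bipartite degree sequence. We need only an elementary inequality of this kind, and the main point is that 2-FWL attains it. Theorem 4 adapts to GraIL the known principle that color refinement and GNNs can solve linear programs (Grohe et al., 2014; Chen et al., 2023). The view of a rule's robustness as a minimum cut comes from query resilience (Freire et al., 2015).

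**Proof techniques.** Our hidden parity bit follows the idea of Cai, Fürer and Immerman (1992). We combine it with edge switches (Ryser, 1957) and voltage lifts (Gross and Tucker, 1977). The unfolding step in Theorem 1 is an acyclic relative of the covering arguments for weighted automata of Béal et al. (2005).

## 3. Amortized Subgraph Reasoning

### 3.1 Model Details

A KG is a finite set of entities with a set of triples $(x,r,y)$. Entities have no attributes, identifiers or random features. Messages may cross a triple in both directions, with separate parameters for $r$ and its inverse.

**Step 1: subgraphs.** Fix $\ell\ge3$. A KG is *graded* if its entities form levels $V_0,\dots,V_\ell$ and each triple goes from some $V_i$ to $V_{i+1}$. A *query* in it is a pair $(u,v)\in V_0\times V_\ell$ joined by a directed path. Its enclosing subgraph is induced by the entities on $u$–$v$ paths of length at most $\ell$.

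This subgraph is a *spindle*: a graded KG with $V_0=\{u\}$ and $V_\ell=\{v\}$ in which every entity lies on a directed $u$–$v$ path. Entities other than $u,v$ are *inner*. A *score* is an isomorphism-invariant function of spindles.

We use Teru et al.'s definition of the enclosing subgraph by paths. Their intersect-and-prune procedure with $\ell-1$ hops returns this subgraph when $\ell=3$. For larger $\ell$ it can keep additional entities, and Theorems 1 and 2 do not cover scores that read those entities.

**Step 2: colors.** Color refinement repeatedly appends to an entity's color the multiset of (relation, direction, neighbor's color) over its incident triples. Two colors are equal if they agree in every round.

- A score is *GraIL-type* if it depends only on the multiset of colors obtained by refining the spindle, starting from its levels. Every parameter setting of GraIL gives such a score, because the double-radius label of an entity is determined by its level.
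- The *head color* of $(u,v)$ is the color of $v$ after refining the whole KG with $u$ marked. The *tail color* is the color of $u$ with $v$ marked. These bound single-source models such as NBFNet (Huang et al., 2023).
- The *pair color* is the 2-FWL color. Initially $\chi^0(a,b)$ records whether $a=b$ and which relations join $a,b$ in each direction. Then
$$\chi^{t+1}(a,b)=\Big(\chi^t(a,b),\ \{\!\{(\chi^t(a,z),\chi^t(z,b)):z\}\!\}\Big).$$
It bounds Edge Transformers (Müller et al., 2024). It also bounds models that pool, over all $z$, a function of the head color of $(u,z)$ and the tail color of $(z,v)$.

A score is *head-computable* if, in every graded KG, queries $(u,v)$ and $(u,v')$ with equal head colors receive equal values. *Pair-computable* is defined in the same way with pair colors. *Tail-computable* uses tail colors and queries with a common tail. Any model of the corresponding class that evaluates the score on all KGs meets this requirement, even if its parameters depend on the KG.

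**Step 3: statistics.** The *path counts* of a spindle give, for each word of relations, the number of directed $u$–$v$ paths with that word. The *in-type* and *out-type* of an entity are defined by $\mathrm{in}(u)=\mathrm{out}(v)=\emptyset$ and

$$\mathrm{in}(z)=\{\!\{(r,\mathrm{in}(x)):(x,r,z)\}\!\},\qquad \mathrm{out}(z)=\{\!\{(r,\mathrm{out}(y)):(z,r,y)\}\!\}.$$

These are the most informative states of a purely forward and a purely backward pass. The *profile* is the multiset $\{\!\{(\mathrm{in}(z),\mathrm{out}(z)):z\}\!\}$.

For Equation (1), the groundings are the edges of a bipartite graph between the values of $Z_1$ and of $Z_2$. The path count is its number of edges, $\mathrm{in}(v)$ is the degree sequence of one side, and the profile is the pair of degree sequences.

**Observation 1.** *The head color of a query determines $\mathrm{in}(v)$, its tail color determines $\mathrm{out}(u)$, and its pair color determines the profile. Each of $\mathrm{in}(v)$ and $\mathrm{out}(u)$ determines the path counts.*

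Indeed, by induction on levels, the head color of $(u,z)$ tells whether $z$ is reachable from $u$ and gives its in-type. Tail colors behave symmetrically. By induction on rounds, pair colors determine head and tail colors, so one further round gives the profile. Path counts satisfy the same recursion as types.

### 3.2 Theoretical Analysis

**Theorem 1.** *Let $f$ be any score.*

*(a) $f$ is head-computable if and only if it depends only on $\mathrm{in}(v)$. Symmetrically, it is tail-computable if and only if it depends only on $\mathrm{out}(u)$.*

*(b) $f$ is both head-computable and tail-computable if and only if it depends only on the path counts.*

The proof, in Appendix A, surrounds two spindles with decoys until backward messages carry no information beyond the in-types.

Pair colors are harder to defeat, since they also compare the decoys with one another. Write $H\parallel K$ for two spindles glued at their heads and at their tails, and $B\cdot H$ for $B$ copies of $H$ glued in this way.

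**Theorem 2.** *Every function of the profile is a pair-computable GraIL-type score. Conversely, let $f$ be a pair-computable GraIL-type score, and let $H,H'$ be spindles with $m$ triples and equal profiles. Then*
$$f(B\cdot H)=f(B\cdot H')\qquad\text{for every }B\ge6^m.$$

Replication is harmless when $f(B\cdot H)$ and $B$ determine $f(H)$. This includes additive scores, scale-free scores and noisy-or scores. For GraIL-type scores of this kind, pair-computability is equivalent to being a function of the profile. The proof, in Appendix B, joins $H$ to $H'$ by local switches and hides each switch in a KG with four heads and four tails.

### 3.3 Independent Groundings

Consider a path rule whose body has distinct relations $r_1,\dots,r_\ell$, none equal to the target relation. Let $\nu(u,v)$ be the largest number of groundings that pairwise share no triple. By Menger's theorem, this is also the least number of triples whose deletion falsifies the body.

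**Theorem 3.** *Let $\ell=3$.*

*(a) In arbitrary KGs, if $(u,v)$ and $(u',v')$ have equal pair colors, then*
$$\nu(u',v')\le\nu(u,v)+\lfloor\nu(u,v)^2/4\rfloor.$$

*(b) For every $n\ge2$ there is a graded KG with three relations and $O(n^3)$ entities in which all pairs in $V_0\times V_3$ have the same pair color. For each head, half of the tails have $\nu=n$ and half have $\nu=n+\lfloor n^2/4\rfloor$. A GraIL model with two hops, three layers and width two separates the halves.*

**Theorem 4.** *For every such rule and every $N$, there is a GraIL model without basis sharing, with hidden dimensions at most $2\ell$ and $\mathrm{poly}(\ell,N)$ layers, that has the following property. On every input subgraph with at most $N$ entities, its score is within $1/4$ of the value of $\nu(u,v)$ in that subgraph.*

The construction, in Appendix D, uses GraIL's sigmoid attention as the gradient of a smoothed cut objective. It is a statement about representation, and gives no guarantee for training.

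Say that an estimate has *ratio* $\rho$ if it always lies between $\nu/\rho$ and $\nu$.

**Corollary 1.** *For $\ell=3$ and graded KGs whose enclosing subgraphs have at most $N$ entities, the best ratio is $\Theta(N)$ from head colors and $\Theta(\sqrt N)$ from pair colors. GraIL at polynomial depth achieves ratio $1$ after rounding.*

## 4. A Separating Benchmark

We now describe the KG of Theorem 3(b). The results in this section are proved in Appendix C; no experiments are involved.

**Dataset.** Put $a=\lfloor n/2\rfloor$ and $b=\lceil n/2\rceil$. Let $q$ be the least power of two above $b$. Choose $S,T\subseteq\mathbb F_q\setminus\{0\}$ with $|S|=a$ and $|T|=b$. The indices range over $s\in S$, $t\in T$, $\varepsilon,\delta\in\mathbb F_2\subseteq\mathbb F_q$ and $g,h,\alpha,\beta,p,p'\in\mathbb F_q$. The levels are

$$V_0=\{u_{h,\varepsilon}\},\quad V_1=\{x_{s,\alpha,p}\}\cup\{x'_{t,h}\},\quad V_2=\{y_{t,\beta,p'}\}\cup\{y'_{s,g}\},\quad V_3=\{v_{g,\delta}\}.$$

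The triples are as follows.

| Relation | Triples |
|---|---|
| $r_1$ | $u_{h,\varepsilon}\to x_{s,\,hs+\varepsilon,\,p}$ and $u_{h,\varepsilon}\to x'_{t,h}$ |
| $r_2$ | $x_{s,\alpha,p}\to y_{t,\beta,p'}$ whenever $pt+\beta=p's+\alpha\in\mathbb F_2$ |
| $r_2$ | $x_{s,\alpha,p}\to y'_{s,p}$ and $x'_{t,p'}\to y_{t,\beta,p'}$ |
| $r_3$ | $y_{t,\,gt+\delta,\,p'}\to v_{g,\delta}$ and $y'_{s,g}\to v_{g,\delta}$ |

There are $4q+n(q^2+q)=O(n^3)$ entities.

**Results.** The query $(u_{h,\varepsilon},v_{g,\delta})$ has $\nu=ab+a+b$ if $\varepsilon=\delta$, and $\nu=a+b$ otherwise. For example, $n=30$ gives a KG with 8,224 entities. Every query has exactly 480 groundings, while the largest disjoint family has size either 30 or 255. Every model bounded by pair colors ties all 32 tails, whereas a three-layer GraIL ranks them perfectly by $\nu$.

## 5. Conclusion

On graded KGs, path-rule counts are exactly what single-source models can extract from the enclosing subgraph in both directions. Among GraIL-type scores, and up to replication, pairwise models add only the forward–backward profile. The independence of a rule's groundings lies beyond both statistics, but within GraIL's reach.

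Two questions remain open. We do not know whether replication can be removed from Theorem 2. We also have no analogue of the upper bound in Theorem 3(a) for rules longer than three.

## Appendix A. Proof of Theorem 1

Both "if" directions follow from Observation 1.

**Part (a).** Let $H,H'$ be spindles whose tails $v,v'$ have equal in-types. Glue them at the head $u$ only, obtaining a graded KG $K$ with $M$ entities.

Build a KG $G$ level by level from $V_0=\{u\}$. Given $V_i$, consider each in-type $\tau$ occurring at level $i+1$ of $K$, and each set $I$ of pairs $(r,x)$ with $x\in V_i$ and
$$\{\!\{(r,\mathrm{in}(x)):(r,x)\in I\}\!\}=\tau.$$
For each such $I$, create $M$ entities in $V_{i+1}$ whose incoming triples are specified by $I$.

The $M$ copies let us embed $K$ injectively, level by level, so that each image has exactly the incoming triples it had in $K$. The enclosing subgraphs of $(u,v)$ and $(u,v')$ in $G$ are therefore $H$ and $H'$.

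Partition $G$ by in-type. Entities in one class have the same number of incoming $r$-triples from each class, by definition. If $x,x'\in V_i$ have the same in-type, exchanging them permutes the admissible sets $I$ for each $\tau$. They therefore also have the same number of outgoing $r$-triples to each class.

Since $u$ is alone in its class, color refinement with $u$ marked never splits a class. Thus $(u,v)$ and $(u,v')$ have equal head colors, and a head-computable $f$ satisfies $f(H)=f(H')$. Reversing all triples proves the tail version.

**Part (b).** Unfold $H$ backward from $v$ to obtain a spindle $H^*$. Its entities are $u$ and the directed paths of $H$ that end at $v$ and do not start at $u$. The empty path serves as the tail. If a path $\pi$ starts at $z$ and $e=(x,r,z)$ is a triple, add $(e\pi,r,\pi)$ when $x\ne u$, and $(u,r,\pi)$ when $x=u$.

Each path has the in-type of its starting entity, so $f(H^*)=f(H)$ by part (a). Every inner entity of $H^*$ has exactly one outgoing triple. Hence $\mathrm{out}(u)$ in $H^*$ consists of one chain for each $u$–$v$ path of $H$, and is determined by the path counts of $H$. The tail version of (a) finishes the proof. ∎

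## Appendix B. Proof of Theorem 2

We use four lemmas. The first is a general way to hide a change from pair colors.

**Lemma 1.** *Let $E$ be a level-preserving automorphism of a graded KG, and partition $V_1\cup\dots\cup V_{\ell-1}$ into classes. Suppose that every class $C$ has automorphisms $\gamma,\gamma'$ of the KG such that*

1. *$\gamma$ fixes $V_0$ pointwise;*
2. *$\gamma'$ agrees with $E$ on $V_\ell$;*
3. *$\gamma$ and $\gamma'$ restrict to the same permutation of $C$.*

*Then $(u,v)$ and $(u,Ev)$ have equal pair colors for all $u\in V_0$ and $v\in V_\ell$.*

**Proof.** We induct on the round $t$, simultaneously for all $u,v$. The initial colors agree because no triple joins $V_0$ to $V_\ell$.

Let $\pi$ be the permutation that is the identity on $V_0$, equals $E$ on $V_\ell$, and equals the given $\gamma$ on each class. It suffices to show, for every $z$, that
$$\chi^t(u,z)=\chi^t(u,\pi z)\quad\text{and}\quad\chi^t(z,v)=\chi^t(\pi z,Ev).$$

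- For $z\in V_0$, the first equality is trivial and the second is the induction hypothesis.
- For $z\in V_\ell$, the first is the induction hypothesis and the second follows by applying $E$.
- For $z$ in a class, the first follows by applying $\gamma$ and the second by applying $\gamma'$. ∎

A *multi-spindle* is a spindle in which triples between inner entities may be repeated. Types count such triples with multiplicity. A *switch at level $i$*, where $1\le i\le\ell-2$, is a replacement
$$(x_1,r,y_1),\ (x_2,r,y_2)\ \longmapsto\ (x_1,r,y_2),\ (x_2,r,y_1).$$
Here $x_1\ne x_2$ lie at level $i$ and have equal in-types, while $y_1\ne y_2$ have equal out-types.

**Lemma 2.** *Spindles with equal profiles are joined by a sequence of switches through multi-spindles.*

**Proof.** A switch preserves in-types up to level $i$. It preserves them at level $i+1$ because $\mathrm{in}(x_1)=\mathrm{in}(x_2)$, and hence at all later levels. Symmetrically, it preserves out-types.

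Identify the entities of the two spindles by a bijection preserving both types. This also preserves levels. The types determine all triples incident to $u$ or $v$.

Group the other triples $(x,r,y)$ by $(\mathrm{in}(x),r,\mathrm{out}(y))$. The number of triples of a group leaving $x$ is determined by the types of $x$. The number entering $y$ is determined by the types of $y$. Thus one spindle is obtained from the other by permuting the endpoints $y$ within each group. Each transposition either changes nothing or is a switch. ∎

Call a switch in a spindle *clean* if the following conditions hold.

- **(C1)** The subgraph on $x_1,x_2$ and their ancestors has an involutive automorphism exchanging $x_1,x_2$. The same holds for $y_1,y_2$ and their descendants.
- **(C2)** There is a union $P_0\ni x_1,x_2$ of connected components of levels $1,\dots,i$, and a union $Q_0\ni y_1,y_2$ of connected components of levels $i+1,\dots,\ell-1$, such that the two switched triples are the only triples from $P_0$ to $Q_0$.

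**Lemma 3.** *If a clean switch turns $H$ into $H'$, some graded KG has queries $(u,v)$ and $(u,v')$ with equal pair colors and enclosing subgraphs $H$ and $H'$.*

**Proof.** Let $P_1$ and $Q_1$ be the remaining inner entities at levels at most $i$ and above $i$, respectively.

*Doubling.* Let $D\subseteq P_0$ consist of $x_1,x_2$ and their inner ancestors, and let $\tau$ be the involution from (C1). Take two copies $P_0^c=\{z^c:z\in P_0\}$ of $P_0$, for $c\in\mathbb F_2$. Identify $z^c$ with $(\tau z)^{c+1}$ for $z\in D$, and call the result $\tilde P$.

The set $D$ is closed under inner predecessors, and $\tau$ preserves triples, including those from the head. Hence each $P_0^c$ is an induced copy of $P_0$, closed under predecessors in $\tilde P$. The flip $z^c\mapsto z^{c+1}$ is an automorphism, and $x_1^{c+1}=x_2^c$. Construct $\tilde Q$ symmetrically. Each $Q_0^c$ is closed under successors, and $y_1^{c+1}=y_2^c$.

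*The KG.* Let $h,\alpha,g,\beta$ range over $\mathbb F_2$. Take heads $u_{h,\alpha}$, tails $v_{g,\beta}$, and the disjoint pieces
$$\tilde P\times\{\alpha\},\qquad P_1\times\{h\},\qquad\tilde Q\times\{\beta\},\qquad Q_1\times\{g\},$$
each with its internal triples. Join $u_{h,\alpha}$ to $\tilde P\times\{\alpha\}$ and $P_1\times\{h\}$ as the head of $H$ is joined to the original entities. Join $\tilde Q\times\{\beta\}$ and $Q_1\times\{g\}$ to $v_{g,\beta}$ likewise.

For each triple $(x,r,y)$ of $H$ leaving level $i$, add the following $r$-triples for all values of the bits.

| Case | Triples |
|---|---|
| $x\in P_1,\ y\in Q_1$ | $(x,h)\to(y,g)$ |
| $x\in P_0,\ y\in Q_1$ | $(x^g,\alpha)\to(y,g)$ |
| $x\in P_1,\ y\in Q_0$ | $(x,h)\to(y^h,\beta)$ |
| the switched pair | $(x_1^c,\alpha)\to(y_1^{c'},\beta)$ whenever $c+c'=\alpha+\beta$ |

*Enclosing subgraphs.* A directed path from $u_{h,\alpha}$ to $v_{g,\beta}$ stays in the four pieces indexed by these bits. Its triple leaving level $i$ starts in $P_0^g$ or $P_1$ and ends in $Q_0^h$ or $Q_1$. By the closure properties, all its inner entities lie in these four sets.

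The sets carry exactly the triples of $H$, except possibly for the switched pair. The last row of the table joins $x_1^g$ to $y_1^h$ precisely when $g+h+\alpha+\beta=0$. The enclosing subgraph is $H$ in that case and $H'$ otherwise.

*Colors.* The table shows that the following maps are automorphisms, where a bit is changed wherever it indexes a piece, head or tail:

- $A$ flips $\tilde P$ and adds $1$ to $g$ and $\beta$;
- $A'$ flips $\tilde Q$ and adds $1$ to $h$ and $\alpha$;
- $E$ adds $1$ to $\alpha$ and $\beta$.

The map $A$ fixes all heads, and $A'$ fixes all tails. Apply Lemma 1 with $(\gamma,\gamma')=(\mathrm{id},EA')$ on $\tilde P\times\mathbb F_2$, with $(A,E)$ on $\tilde Q\times\mathbb F_2$, and with $(\mathrm{id},E)$ on the other inner entities. It follows that $(u_{0,0},v_{0,0})$ and $(u_{0,0},v_{0,1})$ have equal pair colors. ∎

A *$B$-fold lift* of a multi-spindle is a spindle obtained as follows. Replace each inner entity by a fiber of $B$ entities, and each inner triple by a perfect matching between its fibers. Copy each triple at $u$ or $v$ to the whole fiber of its other endpoint.

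By induction on rounds, color refinement is constant on fibers, and the colors do not depend on the matchings. A GraIL-type score therefore takes one value on all $B$-fold lifts of a given multi-spindle. This remains true after a fixed spindle is attached in parallel.

**Lemma 4.** *Suppose a switch turns a multi-spindle $H$ with $m$ triples into $H'$, and let $p\in\{2,3\}$. Some $p^m$-fold lifts of $H$ and $H'$ are joined by clean switches. These remain clean after any spindle is attached in parallel.*

**Proof.** Give the two switched triples the vector $0\in\mathbb Z_p^m$, and give all other triples distinct unit vectors. Lift an inner triple $(x,r,y)$ with vector $\lambda$ to the triples $((x,w),r,(y,w+\lambda))$ for $w\in\mathbb Z_p^m$. Parallel triples have different vectors, so no repetitions occur.

For each $w$ in turn, perform the switch on $(x_1,w),(x_2,w),(y_1,w),(y_2,w)$. The result is a lift of $H'$. We check that each step is clean.

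For (C1), consider the directed paths of $H$ from inner entities to $x_1$ or $x_2$. Lift each path so that it ends at $(x_1,w)$ or $(x_2,w)$. The sum of its vectors determines its set of triples, so different paths have different starting entities in the lift.

The inner ancestors of $(x_1,w)$ and $(x_2,w)$ thus form two disjoint trees. Together with their triples from $u$, these trees are the unfoldings of $\mathrm{in}(x_1)=\mathrm{in}(x_2)$. Exchanging them gives the required involution. Descendants are treated symmetrically.

For (C2), let $W_P$ be spanned by the vectors of triples within levels $1,\dots,i$. Define $W_Q$ likewise for levels $i+1,\dots,\ell-1$. Let $P_0$ and $Q_0$ consist of the entities in these levels with second coordinate in $w+W_P$ and $w+W_Q$, respectively. Both are unions of components.

A triple from $P_0$ to $Q_0$ has its vector in $W_P+W_Q$, so that vector is $0$. Its endpoints then have second coordinate in $(w+W_P)\cap(w+W_Q)=\{w\}$. It is therefore one of the two triples being switched.

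Attaching a spindle in parallel affects neither argument. ∎

**Proof of Theorem 2.** Color refinement on a spindle determines both types. With Observation 1, this proves the first statement.

For the converse, fix $p\in\{2,3\}$ and a spindle $K$, possibly absent. For a multi-spindle $J$ in the sequence from Lemma 2, set $F(J)=f(K\parallel\hat J)$, where $\hat J$ is any $p^m$-fold lift. This is well defined because $f$ is GraIL-type. Since $f$ is pair-computable, Lemmas 3 and 4 show that a switch does not change $F$. Hence
$$f(K\parallel p^m\cdot H)=f(K\parallel p^m\cdot H').$$

As $2^m$ and $3^m$ are coprime, every $B\ge6^m$ is a sum of copies of them. Split $B\cdot H$ into batches of these sizes, and replace $H$ by $H'$ one batch at a time. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

Let $J(u,v)$ be the bipartite graph with sides $\{x:r_1(u,x)\}$ and $\{y:r_3(y,v)\}$, regarded as disjoint, whose edges are the $r_2$-triples. The three relations are distinct, so two groundings share no triple exactly when their edges share no endpoint. Thus $\nu(u,v)$ is the matching number of $J(u,v)$.

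**Proof of Theorem 3(a).** For $x$ on the first side, $\chi^1(x,v)$ determines its degree in $J(u,v)$. For $y$ on the second side, $\chi^1(u,y)$ does the same. Hence $\chi^2(u,v)$ determines both degree sequences. We may therefore regard $J=J(u,v)$ and $J'=J(u',v')$ as graphs on the same vertices with the same degrees.

By König's theorem, $J$ has a vertex cover $C_1\cup C_2$ of size $\nu=\nu(u,v)$, with one part on each side. Let $d$ be the sum of the degrees in this cover. Both graphs have $d-e_J(C_1,C_2)$ edges, and $d-e_{J'}(C_1,C_2)$ edges of $J'$ meet the cover. The number of edges of $J'$ avoiding it is therefore
$$e_{J'}(C_1,C_2)-e_J(C_1,C_2)\le|C_1||C_2|\le\lfloor\nu^2/4\rfloor.$$
At most $\nu$ edges of a matching meet the cover, which gives the bound. ∎

**Proof of Theorem 3(b).** Use the KG of Section 4.

*Enclosing subgraphs.* Fix $(u_{h,\varepsilon},v_{g,\delta})$ and write
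$$X(s,i)=x_{s,\,hs+\varepsilon,\,g+i},\qquad Y(t,j)=y_{t,\,gt+\delta,\,h+j}\qquad(i,j\in\mathbb F_q).$$
These entities, together with the $x'_{t,h}$ and $y'_{s,g}$, are the vertices of $J$. In characteristic two, $X(s,i)$ is adjacent to $Y(t,j)$ exactly when
$$it+\delta=js+\varepsilon\in\mathbb F_2.$$
Call $X(s,0)$ and $Y(t,0)$ *hubs*. Each hub also has one pendant neighbor, namely $y'_{s,g}$ or $x'_{t,h}$, and there are no other edges.

If $\varepsilon=\delta$, the solutions for each $(s,t)$ are $(i,j)=(0,0)$ and $(1/t,1/s)$. The hubs form a complete bipartite graph, and there are $ab$ further isolated edges. These and the pendant edges match every non-isolated vertex. Thus $\nu=ab+a+b=n+\lfloor n^2/4\rfloor$.

If $\varepsilon\ne\delta$, the solutions are $(0,1/s)$ and $(1/t,0)$. The edges form $a+b$ disjoint stars centered at the hubs, so $\nu=n$.

In both cases there are $2ab+a+b$ groundings, and the enclosing subgraph has $2+2(ab+a+b)$ entities.

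*Colors.* For $c\in\mathbb F_q$, define the following maps by changing the indices in the list of levels:

- $A_c$: $\ p\mapsto p+c,\quad\beta\mapsto\beta+ct,\quad g\mapsto g+c$;
- $A'_c$: $\ p'\mapsto p'+c,\quad\alpha\mapsto\alpha+cs,\quad h\mapsto h+c$;
- $E$: add $1$ to each of $\varepsilon,\delta,\alpha,\beta$.

The first two preserve $pt+\beta$ and $p's+\alpha$, while $E$ adds $1$ to both. The other triples are preserved directly, so all three maps are automorphisms. Moreover, $A_c$ fixes $V_0$ and $A'_c$ fixes $V_3$.

Apply Lemma 1 with these choices.

| Class | $\gamma$ | $\gamma'$ | Common action |
|---|---|---|---|
| all $x_{s,\alpha,p}$ for one $s$ | $\mathrm{id}$ | $EA'_{1/s}$ | identity |
| all $y_{t,\beta,p'}$ for one $t$ | $A_{1/t}$ | $E$ | $\beta\mapsto\beta+1$ |
| all $x'$ and $y'$ | $\mathrm{id}$ | $E$ | identity |

Thus changing $\delta$ alone preserves the pair color. The automorphisms $A_c$, $A'_c$ and $E$ then show that all pairs in $V_0\times V_3$ have one color.

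*GraIL.* Set all attention parameters to zero, so each gate equals $1/2$, and double the message matrices. One coordinate stores the constant $1$, which is a linear function of the one-hot input labels. In the other coordinate, the first two layers compute
$$k_z=\mathrm{ReLU}(\deg_{r_2}z-1),\qquad k'_z=\mathrm{ReLU}\Big(1-k_z-\sum_{z'\sim_{r_2}z}k_{z'}\Big),$$
where degrees and neighbors are taken in the enclosing subgraph. At level one, $k'_z$ indicates that $z$ lies on an isolated edge of $J$. The third layer sums these values at $u$ over its $r_1$-triples. The resulting score is $ab$ if $\varepsilon=\delta$ and $0$ otherwise. ∎

**Proof of Corollary 1.** The head color tells whether a grounding exists, which gives ratio at most $N$. For the lower bound, take $J$ to be either a matching with $n$ edges or a star with $n$ edges centered at level one. The two spindles have the same $\mathrm{in}(v)$ and at most $2n+2$ entities, but $\nu$ equals $n$ and $1$. Appendix A realizes them with equal head colors.

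Given a pair color, output the least value $\nu_0$ of $\nu$ among queries of that color. If $\nu_0=0$, Theorem 3(a) gives $\nu=0$. Otherwise it gives
$$\nu/\nu_0\le\min\{N/\nu_0,\ 1+\nu_0/4\}\le1+\sqrt N/2.$$
Theorem 3(b) with $n=\Theta(\sqrt N)$ gives the matching lower bound. The last claim follows from Theorem 4, since the enclosing subgraph of a graded query contains all its groundings. ∎

## Appendix D. Proof of Theorem 4

Form a directed network with source $s=(0,u)$, sink $t=(\ell,v)$, and inner vertices $(i,z)$ for $1\le i<\ell$ and all entities $z$. Each triple $(x,r_i,y)$ gives an arc $(i-1,x)\to(i,y)$ if both vertices exist. The relations are distinct, so $\nu$ is the maximum number of arc-disjoint $s$–$t$ paths, and hence the minimum cut size.

Put $K=\ell N^2$. There are at most $K$ arcs and at most $K-1$ inner vertices. Set
$$\beta=K\ln(8K),\qquad\Lambda=\beta K,\qquad L=\lceil256\beta K^3\rceil.$$

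For a potential $\varphi$ with $\varphi(s)=0$ and $\varphi(t)=1$, define
$$\Phi(\varphi)=\frac1\beta\sum_{a\to b}\ln\big(1+e^{\beta(\varphi(b)-\varphi(a))}\big),\qquad F_{ab}=\sigma\big(\beta(\varphi(b)-\varphi(a))\big),$$
where $\sigma$ is the sigmoid. The partial derivative $g(z)$ of $\Phi$ at an inner vertex is the inflow of $F$ minus its outflow.

**Lemma 5.** *Start with all inner potentials zero and perform $L$ steps $\varphi\leftarrow\varphi-g/\Lambda$. The resulting outflow of $s$ is within $1/4$ of $\nu$.*

**Proof.** Each arc contributes a positive semidefinite matrix of norm at most $\beta/2$ to the Hessian. The Hessian therefore lies between $0$ and $\Lambda I$, and each step decreases $\Phi$ by at least $\|g\|_2^2/(2\Lambda)$.

The new gradient is $(I-\bar H/\Lambda)g$, where $\bar H$ is the average Hessian along the step. Hence $\|g\|_2$ never increases. Initially $\Phi\le2K$, and always $\Phi\ge0$. After $L$ steps,
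$$\|g\|_1^2\le K\|g\|_2^2\le4\Lambda K^2/L\le1/64.$$

Let $\mathrm{val}$ be the outflow of $s$. For every vertex set $Z$ containing $s$ but not $t$, summing the imbalances gives
$$\big|\mathrm{val}-F(\text{arcs leaving }Z)+F(\text{arcs entering }Z)\big|\le1/8.$$
A minimum cut gives $\mathrm{val}\le\nu+1/8$.

For the other direction, some interval $(\theta,\theta+1/K)\subseteq[0,1]$ contains no potential. Take $Z=\{z:\varphi(z)\le\theta\}$. At least $\nu$ arcs leave $Z$, and each carries at least $1-e^{-\beta/K}$. Each arc entering $Z$ carries at most $e^{-\beta/K}$. Therefore
$$\mathrm{val}\ge\nu-Ke^{-\beta/K}-1/8=\nu-1/4.\qquad∎$$

**Proof of Theorem 4.** A GraIL layer has the form
$$h_z\leftarrow\mathrm{ReLU}\Big(W_{\rm self}h_z+\sum_r\sum_{z'\in\mathcal N_r(z)}\alpha_{r,z,z'}W_rh_{z'}\Big).$$
The gate $\alpha$ is the sigmoid of a one-hidden-layer ReLU network applied to the two states and the relation embeddings. We use states of dimension $\ell+2$:
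$$h_z=\big(1,\ [z=u],\ [z=v],\ \varphi(1,z)+L,\ \dots,\ \varphi(\ell-1,z)+L\big).$$
The first layer produces the initial state linearly from the one-hot labels. A gradient step changes each potential by at most $K/\Lambda\le1$. All coordinates thus remain nonnegative for $L$ steps, and the outer ReLU acts as the identity.

*Gates.* For a triple $(x,r_i,y)$, crossed in either direction, the desired input to the sigmoid is $\beta(\varphi(i,y)-\varphi(i-1,x))$, with $\varphi(0,\cdot)=0$ and $\varphi(\ell,\cdot)=1$. For each of the $2\ell$ directed relations $r$, this is an affine function $\lambda_r$ of the two states, bounded in absolute value by $M=2\beta L$. Give these relations one-hot embeddings $e$. Then
$$\sum_r\mathrm{ReLU}\big(\lambda_r+M-2M(1-e[r])\big)-M$$
equals the required $\lambda_r$ and uses $2\ell$ hidden units.

*Messages.* Set $W_{\rm self}=I$, and choose the matrices $W_r$ as follows.

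- For $i<\ell$, the triple sends $-\alpha/\Lambda$ to coordinate $\varphi(i,y)$. It reads the sender's constant coordinate, or $[x=u]$ when $i=1$.
- For $i>1$, it sends $+\alpha/\Lambda$ to coordinate $\varphi(i-1,x)$. It reads the sender's constant coordinate, or $[y=v]$ when $i=\ell$.

All other relations, including the added target edge, have zero message matrices. Each layer now performs exactly one gradient step.

After $L$ such layers, a final layer sums at $u$ the gates of its outgoing $r_1$-triples, and the linear readout returns this sum. It equals $\mathrm{val}$, so Lemma 5 completes the proof. ∎
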